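\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=27mm]{geometry}
\usepackage{natbib}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\def\T{{\rm T}}
\def\E{{\rm E}}
\def\F{{\rm F}}
\def\pr{{\rm pr}}
\def\Pn{\mathbb{P}_n}
\allowdisplaybreaks

\begin{document}

\title{\bf\Large Outcome-free covariate balancing for difference-in-differences beyond $\sqrt n$ covariates: optimal rates and a planted clique barrier}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the semiparametric difference-in-differences (SDID) approach, an estimator of the conditional effect on the treated can be protected against a wrong propensity score model by balancing second-order moments of the covariates. One set of non-negative weights is computed without the outcomes, and the effect modifiers are selected afterwards. We determine how far any procedure of this form can go. We suppose strong positivity, $p$ well-conditioned covariates with Gaussian-type moments, and a linear outcome model in which the effect and the common trend each have at most $s$ non-zero coefficients and are of bounded size. The dimensions and the noise level $\sigma\le1$ are powers of the sample size $n$, and factors $n^{o(1)}$ are ignored. When $p$ is polynomially smaller than $\sqrt n$, the optimal mean squared error is $\sigma^2s/n$, and it is attained in polynomial time. When $p$ is polynomially larger than $\sqrt n$, it is $s/n$. In the latter case, assuming the planted clique conjecture, the optimum over weights computable in polynomial time is $\min(s^2,p,n)/n$. Outcome regression attains $\sigma^2s/n$ in polynomial time throughout, so the barrier belongs to the weights, and it is present even with fewer covariates than observations. The proof converts any rule that removes a hidden second-order imbalance into a test that detects it.

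\medskip
\noindent\textbf{Keywords}: Average-case reduction, Conditional effect on the treated, Covariate selection, Minimax lower bound, Moment condition, Propensity score analysis
\end{abstract}

\section{Introduction}\label{sec1}

The difference-in-differences approach evaluates a treatment by comparing the change in an outcome between treated and untreated units. When the trends are parallel only conditionally on covariates, the semiparametric difference-in-differences (SDID) approach of \cite{Aba05} reweights the controls by the odds of the propensity score. It estimates the average effect on the treated (ATT) as a function of the covariates, and it is biased if the propensity score model is wrong. One remedy is to add an outcome regression \citep{SanZ20}. Another is covariate balancing \citep{Hai12,ImaR14,Zub15}, which chooses the weights so that moments of the covariates agree between the groups. An attraction of balancing is that the weights can be fixed before any outcome is seen, as \cite{Rub08} recommends; see \cite{BenFHZ21} for a review.

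\cite{BabN25} observed that, for the conditional ATT, a linear trend is cancelled by balancing the \emph{second-order} moments of the covariates. In their procedure the outcome model is supposed but never fitted. The weights are computed first, and an information criterion then selects the covariates that modify the effect. Their theory has a fixed number of covariates, and they anticipate an extension to high dimensions. For the unconditional ATT such an extension is available, since approximate first-order balance against all sparse trends is a tractable convex problem \citep{AthIW18}.

In this paper we ask what the best possible extension for the conditional ATT is. The weights may be any non-negative numbers computed from the covariates and the assignments, whether or not they come from a propensity score model. The subsequent selection may use the outcomes in any way and take any amount of time. We assume strong positivity, well-conditioned covariates with Gaussian-type moments, and a linear model with a bounded $s$-sparse effect, a bounded $s$-sparse trend and noise level $\sigma\le1$. Table \ref{tab1} gives the answer when $s$, the number $p$ of covariates, and $\sigma$ are powers of $n$.

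\begin{table}[ht]
\caption{Optimal worst-case mean squared error for the coefficients of the conditional ATT, up to factors $n^{o(1)}$, under Assumptions \ref{as1}--\ref{as4}.}\label{tab1}
\begin{center}
\begin{tabular}{lcc}
 & $p\le n^{1/2-c}$ & $p\ge n^{1/2+c}$\\ \addlinespace[1ex]
All estimators, with or without a time limit & $\sigma^2s/n$ & $\sigma^2s/n$\\
SDID, any outcome-free weights & $\sigma^2s/n$ & $s/n$\\
SDID, polynomial-time outcome-free weights & $\sigma^2s/n$ & $\min(s^2,p,n)/n$
\end{tabular}
\end{center}
Here $c>0$ is any constant. Only the lower bound in the bottom right entry uses the planted clique conjecture.
\end{table}

The exponent in the last row jumps at $p=\sqrt n$, where the number of second-order moments overtakes the sample size. Take, for example, $\sigma=1$, $p=n^{0.9}$ and $s=n^{0.45}$. Outcome regression attains $n^{-0.55}$, and so do balancing weights found by exhaustive search. Under the conjecture, no weights computed in polynomial time improve the exponent in $n^{-0.1}$. If $p\ge n$ and $s\ge\sqrt n$, such weights give no polynomial rate of convergence at all.

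Planted clique lower bounds are known for sparse principal components \citep{BerR13}, submatrix detection \citep{MaW15} and sparse canonical correlation analysis \citep{GaoMZ17}. Recently, \cite{XieH26} related the last problem to inference on linear functionals in sparse regression. In these works the statistical problem itself is hard. Here it is easy, as the first row of Table \ref{tab1} shows, so no argument based on two indistinguishable values of the effect can give our bounds. Closer to our question are the results of \cite{WanBP16} and \cite{TanHZ26}, by which sparse spectral norms are hard to certify or approximate. They concern \emph{measuring} an imbalance. This does not make an imbalance hard to \emph{remove}: for $p\le n^{1/2-c}$, a linear program removes even imbalances that cannot be detected efficiently. Our main step is to show that for $p\ge n^{1/2+c}$, removal implies detection. We know of no earlier result of this kind for second-order balancing.

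The rest of the paper is arranged as follows. Section \ref{sec2} sets out the model and the class of estimators. Section \ref{sec3} constructs estimators that attain every entry of Table \ref{tab1}. Section \ref{sec4} derives a test from an arbitrary balancing rule, and Section \ref{sec5} uses it to prove the lower bounds for weighting. Section \ref{sec6} discusses their scope.

\section{Preparation}\label{sec2}

\subsection{Model and assumptions}

We observe $n$ independent copies of $(x,d,\Delta)$. Here $x\in\mathbb{R}^p$ is the covariate vector, $d\in\{0,1\}$ indicates treatment, and $\Delta$ is the change in the outcome. The propensity score is $e(x)=\pr(d=1\mid x)$. Under conditional parallel trends and no anticipation, the conditional ATT equals $\E[\Delta\mid x,d=1]-\E[\Delta\mid x,d=0]$.

We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|\cdot\|_\F$ and $\langle\cdot,\cdot\rangle$ for the Frobenius norm and inner product. The sample average is denoted by $\Pn$. A vector is $s$-sparse if it has at most $s$ non-zero entries. Fix a constant $\Lambda\ge18$.

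\begin{assumption}[Sparse linear outcome model]\label{as1}
It holds that
\[
\Delta=d\,x^\T\theta+x^\T\beta+\varepsilon,
\]
where $\theta$ and $\beta$ are $s$-sparse, $\max_j|\theta_j|\le1$ and $\|\beta\|\le1$. The error satisfies $\E[\exp(a\varepsilon)\mid x,d]\le\exp(a^2\sigma^2/2)$ for all real $a$.
\end{assumption}

\begin{assumption}[Strong positivity]\label{as2}
The propensity score is an arbitrary function with $1/4\le e(x)\le3/4$.
\end{assumption}

\begin{assumption}[Covariates]\label{as3}
The eigenvalues of $\E[xx^\T]$ lie in $[1/\Lambda,\Lambda]$. Every quadratic form $f(x)=x^\T Hx$ satisfies $(\E|f|^q)^{1/q}\le\Lambda q\,\E|f|$ for all $q\ge1$.
\end{assumption}

\begin{assumption}[Growth]\label{as4}
For fixed exponents, $s=\lfloor n^{a_1}\rfloor$, $p=\lfloor n^{a_2}\rfloor$ and $\sigma=n^{-a_3}$, where $0<a_1<1$, $a_1\le a_2$ and $a_3\ge0$.
\end{assumption}

Let $\mathcal P$ be the class of distributions that satisfy Assumptions \ref{as1}--\ref{as3}. The conditional ATT is $x^\T\theta$. Assumption \ref{as1} is the outcome model in Theorem 1 of \cite{BabN25}, with sparse coefficients and with their unspecified common term set to zero. Allowing that term would enlarge the class and leave our lower bounds valid.

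A polynomial $f$ of degree at most two in a Gaussian vector satisfies
\begin{equation}\label{hyper}
(\E|f|^q)^{1/q}\le(q-1)(\E f^2)^{1/2}\quad(q\ge2),\qquad(\E f^2)^{1/2}\le9\,\E|f|.
\end{equation}
The first inequality is hypercontractivity \citep[Theorem 5.10]{Jan97}. The second follows from the case $q=4$ and H\"older's inequality. Hence the moment condition in Assumption \ref{as3} holds for Gaussian covariates, and also for an equal mixture of two Gaussian distributions.

Constants $C$ may change from line to line and do not depend on $n$ or on the member of $\mathcal P$. A quantity is \emph{negligible} if it is $O(n^{-A})$ for every $A$, uniformly over $\mathcal P$. An event holds with \emph{overwhelming probability} if its complement has negligible probability.

\subsection{Semiparametric estimation with outcome-free weights}

A \emph{weighting rule} is a possibly randomized map from the design $(x_i,d_i)_{i\le n}$ to weights $w_i\ge0$. Put $r_i=d_i-(1-d_i)w_i$, and define the second-order imbalance
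\[
M(w)=\frac1n\sum_{i=1}^nr_ix_ix_i^\T.
\]
An \emph{SDID estimator} consists of a weighting rule, numbers $g_i\in[0,1]$ that are also computed from the design alone, and a selected set $\hat S\subset\{1,\dots,p\}$ that may depend on all the data. It is zero outside $\hat S$, and on $\hat S$ it is
\begin{equation}\label{sdid}
\hat\theta_{\hat S}=(\Gamma_{\hat S\hat S})^{-1}b_{\hat S},\qquad
\Gamma=\frac1n\sum_{i=1}^ng_ix_ix_i^\T,\qquad b=\frac1n\sum_{i=1}^nr_ix_i\Delta_i.
\end{equation}
The set $\hat S$ must be empty or make $\Gamma_{\hat S\hat S}$ invertible, so $|\hat S|\le n$.

For fitted scores $\hat e_i$, the choice $w_i=\hat e_i/(1-\hat e_i)$ and $g_i=\hat e_i$ gives the estimators of \cite{Aba05} and \cite{BabN25}, followed by any selection criterion. Our constructions use $g_i=d_i$. The two choices give the same $\Gamma$ whenever the empirical moment conditions of \cite{BabN25} hold exactly, and those conditions also imply $M(w)=0$.

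The maximum risk of an estimator is
\[
\mathcal R=\sup_{\mathcal P}\E\|\hat\theta-\theta\|^2.
\]
Up to constants, this loss is the squared error of the conditional ATT averaged over the treated population. An estimator \emph{attains} the rate $\varrho_n$ if $\mathcal R\le n^{o(1)}\varrho_n$. Estimators may use $s$ and $\sigma$.

Polynomial time refers to randomized algorithms that can do real arithmetic and sample from explicit one-dimensional densities, as in \cite{BreBH18}. The convex programs below need only be solved to an accuracy that is a large negative power of $n$.

\section{Covariate balancing with many covariates}\label{sec3}

\subsection{Estimation method}

For a matrix $A$ and a vector $y$, let
\[
\|A\|_{[l]}=\max|u^\T Av|,\qquad\|y\|_{[l]}=\max|u^\T y|,
\]
where $u$ and $v$ range over $l$-sparse unit vectors. We choose the weights by
\begin{equation}\label{weights}
\text{minimizing }\|M(w)\|_{[l]}\quad\text{over }w\in[1/6,4]^n.
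\end{equation}
The bias is governed by $l=s$, for which evaluating the objective involves a search over subsets. The cases $l=1$ and $l=p$ are a linear program and a semidefinite program.

For selection we use a variant of the Dantzig selector \citep{CanT07}. Given a matrix $L$, a vector $b$, an integer $k$ and a tolerance $\tau$, let $\tilde\theta$ minimize $\|\tilde\theta\|_1$ subject to $\|b-L\tilde\theta\|_{[k]}\le\tau$. Let $\hat S$ index the $k$ entries of $\tilde\theta$ that are largest in absolute value, and refit by $\hat\theta_{\hat S}=(L_{\hat S\hat S})^{-1}b_{\hat S}$. If a step is undefined or $\|\hat\theta\|>n$, select the empty set instead. This takes polynomial time, since the constraint is convex and its norm is evaluated by sorting. With $L=\Pn dxx^\T$ and $b$ as in \eqref{sdid}, the result is an SDID estimator.

\subsection{Statistical properties}

Let $w_i^*=e(x_i)/\{1-e(x_i)\}\in[1/3,3]$ be the true weights, and let $r^*=d-(1-d)w^*$. Then $|r^*|\le3$ and $\E[r^*\mid x]=0$. We need three lemmas, whose proofs use standard methods.

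\begin{lemma}\label{lem1}
Let $h(x,d)$ be a fixed function with $|h|\le3$, and let $1\le l\le\min(p,2n)$. With overwhelming probability,
\[
\|\Pn hxx^\T-\E[hxx^\T]\|_{[l]}\le C(l/n)^{1/2}\log^2n.
\]
\end{lemma}

\begin{proof}
For unit vectors $u$ and $v$, Assumption \ref{as3} bounds the $L^q$ norm of $h\,(u^\T x)(v^\T x)$ by $3\Lambda^2q$. By Bernstein's inequality, its sample average is within $C\{(a/n)^{1/2}+a/n\}$ of its mean with probability at least $1-2\exp(-a)$.

Take a $1/4$-net of the unit sphere on each support of size $l$. There are at most $(9p)^l$ points in all, and the norm in the statement is at most twice the maximum over pairs of them. Since $\log p=O(\log n)$, a union bound with $a=l\log^2n$ proves the claim.
\end{proof}

The next lemma is a two-sample relative of the results of \cite{HayOL22} on matching moments with positive weights at random points.

\begin{lemma}\label{lem2}
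If $a_2<1/2$, then with overwhelming probability $M(w)=0$ for some $w\in[1/6,4]^n$.
\end{lemma}

\begin{proof}
Consider the space of quadratic forms modulo almost sure equality, with norm $\E|f|$. Its dimension is at most $p^2=o(n)$. Define the seminorms
\[
\phi(f)=|\Pn r^*f|,\qquad\psi(f)=\Pn(1-d)|f|.
\]
If $\E|f|=1$, then $\E[r^*f]=0$ and $1/4\le\E\psi(f)\le3/4$. The unit sphere has a $1/20$-net with at most $41^{p^2}$ points. By Bernstein's inequality, with overwhelming probability $\phi\le1/100$ and $1/5\le\psi\le9/10$ on this net.

Approximation by the net then gives, on the whole sphere, $\phi\le1/95$ and $\psi\le1$, and hence $\psi\ge1/5-1/20$. Thus $\phi\le\psi/6$.

The compact convex set of matrices $n^{-1}\sum_i(1-d_i)\delta_ix_ix_i^\T$ with $|\delta_i|\le1/6$ has support function $H\mapsto\psi(x^\T Hx)/6$. It therefore contains $M(w^*)$. For the corresponding $\delta$, take $w=w^*+\delta$.
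\end{proof}

\begin{lemma}\label{lem3}
Let $L$ be $\Pn dxx^\T$ or $\Pn(1-d)xx^\T$, and let $k\le\min(2s,p)$. The following holds with overwhelming probability. Whenever $\theta^\circ$ is $k$-sparse and $\|b-L\theta^\circ\|_{[k]}\le\tau$, the selection and the refit are well defined, and the refit satisfies $\|\hat\theta-\theta^\circ\|\le C\tau$.
\end{lemma}

\begin{proof}
We follow the restricted eigenvalue argument of \cite{BicRT09}. Put $h=\tilde\theta-\theta^\circ$. Since $\theta^\circ$ is feasible, $\|\tilde\theta\|_1\le\|\theta^\circ\|_1$, which gives $\|h\|_1\le2k^{1/2}\|h\|$. Split $h$ into successive blocks $h^{(j)}$ of $k$ entries in decreasing order of magnitude. Then
\[
\sum_j\|h^{(j)}\|\le\|h\|+k^{-1/2}\|h\|_1\le3\|h\|.
\]
The eigenvalues of $\E L$ lie in $[1/(4\Lambda),\Lambda]$, and $\|L-\E L\|_{[k]}=o(1)$ by Lemma \ref{lem1}. Therefore
\[
\|h\|^2/(8\Lambda)\le h^\T Lh\le3\|h\|\,\|Lh\|_{[k]}\le6\tau\|h\|.
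\]
Let $\theta'$ be the restriction of $\tilde\theta$ to $\hat S$. It is a best $k$-sparse approximation of $\tilde\theta$, so $\|\theta'-\theta^\circ\|\le2\|h\|\le C\tau$. Finally,
\[
L_{\hat S\hat S}(\hat\theta-\theta')_{\hat S}=(b-L\theta^\circ)_{\hat S}+\{L(\theta^\circ-\theta')\}_{\hat S}.
\]
The right-hand side has norm at most $C\tau$, and the eigenvalues of $L_{\hat S\hat S}$ are at least $1/(8\Lambda)$.
\end{proof}

\begin{theorem}\label{thm1}
Under Assumptions \ref{as1}--\ref{as4}, the following statements hold.
\begin{enumerate}
\item[(i)] If $a_2<1/2$, a polynomial-time SDID estimator attains $\sigma^2s/n$.
\item[(ii)] For every $a_2$, an SDID estimator attains $s/n$.
\item[(iii)] For every $a_2$, a polynomial-time SDID estimator attains $\min(s^2,p,n)/n$.
\item[(iv)] For every $a_2$, a polynomial-time outcome regression attains $\sigma^2s/n$, and every estimator has $\mathcal R\ge\sigma^2s/(Cn)$.
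\end{enumerate}
\end{theorem}

\begin{proof}
With $L=\Pn dxx^\T$, we have
\[
b-L\theta=M(w)\beta+\Pn rx\varepsilon.
\]
The weights in \eqref{weights} are bounded and depend only on the design. On the event of Lemma \ref{lem1} with $h=1$ and $l=1$, each entry of the last term is conditionally sub-Gaussian with variance parameter at most $C\sigma^2/n$. Hence, with overwhelming probability,
\begin{equation}\label{score}
\|b-L\theta\|_{[s]}\le\|M(w)\|_{[s]}+C\sigma(s/n)^{1/2}\log n.
\end{equation}
Since $w^*$ is feasible and $\E M(w^*)=0$, Lemma \ref{lem1} bounds the minimum in \eqref{weights} by $C(l/n)^{1/2}\log^2n$ for $l\le\min(p,n)$.

For (i), take $l=1$; the minimum is zero by Lemma \ref{lem2}. For (ii), take $l=s$. For (iii), there are three cases.
\begin{itemize}
\item If $s^2$ is the smallest of $s^2$, $p$ and $n$, take $l=1$ and use $\|M\|_{[s]}\le s\|M\|_{[1]}$.
\item If $p$ is the smallest, take $l=p$ and use $\|M\|_{[s]}\le\|M\|_{[p]}$.
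\item Otherwise take $w_i=1$. The Cauchy--Schwarz inequality and Lemma \ref{lem1} give $\|M\|_{[s]}\le\|\Pn xx^\T\|_{[s]}\le C$.
\end{itemize}
In every case, \eqref{score} is at most $\tau=\varrho_n^{1/2}\log^3n$ for large $n$, where $\varrho_n$ is the claimed rate. Lemma \ref{lem3} with $k=s$ gives $\|\hat\theta-\theta\|\le C\tau$, and in particular $\|\hat\theta\|\le n$. The loss is always at most $4n^2$, so the exceptional events contribute a negligible amount to the risk.

For (iv), apply the selector within each group, with $k=\min(2s,p)$ and $\tau=\sigma(s/n)^{1/2}\log^3n$. Use $(L,b)=(\Pn dxx^\T,\Pn dx\Delta)$ for the treated and the analogous pair for the controls. By Lemma \ref{lem3} and the noise bound above, the results estimate $\beta+\theta$ and $\beta$ with error at most $C\tau$. Their difference attains $\sigma^2s/n$.

For the lower bound in (iv), let $x$ be standard Gaussian, $e=1/2$, $\beta=0$ and $\varepsilon\sim{\rm N}(0,\sigma^2)$. Let $\theta_j=\pm\sigma n^{-1/2}$ for $j\le s$. Changing one sign gives Kullback--Leibler divergence one between the laws of the sample. Assouad's lemma \citep[Theorem 2.12]{Tsy09} proves the claim.
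\end{proof}

\begin{remark}
For the unconditional ATT, the imbalance is the vector $\Pn rx$, and its worst effect on an $s$-sparse trend is $\|\Pn rx\|_{[s]}$. This norm can be minimized exactly in polynomial time. The difference between (ii) and (iii) arises from the passage to second-order moments.
\end{remark}

\section{From balancing weights to a test}\label{sec4}

\subsection{Risk function and imbalance}

For a weighting rule, define
\[
\mathcal I=\sup_{\mathcal P}\ \sup_{U,v}\ \E\big[\min\{\|(M(w)v)_U\|^2,1\}\big],
\]
where $|U|\le s$ and $v$ is an $s$-sparse unit vector. Both $U$ and $v$ are fixed outside the expectation. We first show that selection cannot compensate for poor weights.

\begin{lemma}\label{lem4}
Every SDID estimator satisfies $\mathcal I\le C\mathcal R\log^4n$, up to a negligible term.
\end{lemma}

\begin{proof}
Fix a design distribution, $U$ and $v$, and let $\theta$ be the indicator vector of $U$. Generate two sets of outcomes with the same design and the same errors, one with $\beta=0$ and the other with $\beta=v$. Use the same internal randomness in both cases, so that $w$ and $\Gamma$ are the same. Denote the estimates by $\hat\theta$ and $\hat\theta'$, and the selected sets by $\hat S$ and $\hat S'$. Put
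\[
D=\|\hat\theta-\theta\|+\|\hat\theta'-\theta\|,
\]
so that $\E D^2\le4\mathcal R$.

If $D<1$, then $U\subset\hat S\cap\hat S'$. Subtracting the two sets of equations \eqref{sdid} then gives
\[
(M(w)v)_U=\{\Gamma(\hat\theta'-\hat\theta)\}_U.
\]
We have $|\hat S\cup\hat S'|\le\min(p,2n)$ and $0\preceq\Gamma\preceq\Pn xx^\T$. By Lemma \ref{lem1}, the norm of the right-hand side is at most $CD\log^2n$, outside an event of negligible probability. If $D\ge1$, the minimum in the definition of $\mathcal I$ is at most $D^2$. Taking expectations proves the lemma.
\end{proof}

\subsection{Derivation of the test}

Fix $\eta>0$ and an integer $m$ such that
\begin{equation}\label{range}
n^{6\eta}\le m\le\min(p,n)/2,\qquad p\ge n^{1/2+6\eta}.
\end{equation}
Let $G$ and $G'$ be independent $m\times m$ matrices of independent standard Gaussian variables. We consider testing
\begin{equation}\label{testing}
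H_0:(Y,Y')=(G,G')\quad\text{against}\quad H_1:(Y,Y')=(\lambda uv^\T+G,\ \lambda uv^\T+G').
\end{equation}
Here $u$ and $v$ are unknown $s$-sparse unit vectors, and $\lambda>0$ is unknown with
\begin{equation}\label{lambda}
mn^{-5\eta}\le\lambda^2\le mn^{-\eta}.
\end{equation}
Suppose that we have a weighting rule with
\begin{equation}\label{good}
\mathcal I\le n^{-6\eta}m/n.
\end{equation}

The idea is to hide $Y$ in the covariates of the treated units and to supply fresh controls. A good rule must make the weighted controls reproduce the hidden correlation. Averaging over many sets of controls removes their sampling noise and leaves a matrix of small norm that is correlated with $uv^\T$. We then compare this matrix with $Y'$.

\paragraph{One run.}
Let $B=\lfloor p/(2m)\rfloor$, so that $B\ge p/(4m)$. Call the first $mB$ covariates $z$ and the next $mB$ covariates $t$, and divide each of these vectors into $B$ blocks of length $m$.

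Draw independent uniform block indices $I$ and $J$, and independent fair assignments $d_i$. Draw all covariates as independent standard Gaussian variables, except for block $J$ of $t$. Let $W$ be the $n\times m$ matrix with rows $d_iz_{i,I}^\T/(3\sqrt n)$. If $\|W\|>1$, replace $W$ by zero. Since $m\le n$, the usual bound on the norm of a Gaussian matrix shows that this has probability at most $\exp(-n/2)$. Fill the remaining block with the rows of
\begin{equation}\label{embed}
WY+({\rm Id}_n-WW^\T)^{1/2}G'',
\end{equation}
where $G''$ is a fresh $n\times m$ standard Gaussian matrix.

Apply the weighting rule to this design. Set $\tilde w=w$ if $\sum_i(1-d_i)w_i\le16n$, and $\tilde w=0$ otherwise. Form the $mB\times mB$ matrix
\[
N=\frac1n\sum_{i=1}^n(1-d_i)\tilde w_iz_it_i^\T.
\]
The output of the run is its $m\times m$ block $N_{IJ}$.

\paragraph{The test.}
Keep $Y$ fixed and perform $np^2$ runs, redrawing everything else each time. Let $\hat Q$ be the average of the outputs. Reject $H_0$ if
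\begin{equation}\label{reject}
|\langle\hat Q,Y'\rangle|>(\log n)^2/B.
\end{equation}

\paragraph{Properties of a run.}
The rows of $W$ that belong to controls vanish. The matrix square root in \eqref{embed} is therefore block diagonal and equals the identity on the controls. Thus, under either hypothesis, conditionally on $Y$, $I$, $J$, the assignments and the treated covariates, the control covariates are independent standard Gaussian vectors.

Next, $WG+({\rm Id}_n-WW^\T)^{1/2}G''$ is a standard Gaussian matrix conditionally on $I$, $J$, the assignments and all the other covariates. Indeed, its columns are independent with covariance ${\rm Id}_n$.

Finally, let $H$ be a fixed matrix with $\|H\|_\F=1$. For a control, $z_i^\T Ht_i$ is a Gaussian quadratic form with second moment one. The weights $\tilde w_i$ of the controls are non-negative and sum to at most $16n$. Applying \eqref{hyper} with $q=\log n$ gives
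\begin{equation}\label{key}
\E_{\rm c}\langle N,H\rangle^2\le256\,\E_{\rm c}\max_{i:d_i=0}(z_i^\T Ht_i)^2\le C\log^2n.
\end{equation}
Here $\E_{\rm c}$ averages over the control covariates and the randomness of the rule, with everything else held fixed.

\paragraph{Evaluation under $H_0$.}
Let $Q=\E_{\rm c}N$. It is a function of the assignments and the treated covariates only, because the rule sees only the design. We may therefore take $H=Q/\|Q\|_\F$ in \eqref{key} whenever $Q\ne0$. This shows that
\begin{equation}\label{frob}
\|Q\|_\F\le C\log n,
\end{equation}
whatever the rule and however large $p$ is.

Under $H_0$, the design consists of standard Gaussian covariates and independent fair assignments, and it is independent of $(I,J)$. The block $Q_{IJ}$ is thus a uniformly chosen one of the $B^2$ blocks of $Q$. Since $\E[N_{IJ}\mid Y]=\E[Q_{IJ}\mid Y]$, Jensen's inequality and \eqref{frob} give
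\[
\E\big\|\E[N_{IJ}\mid Y]\big\|_\F^2\le\E\|Q_{IJ}\|_\F^2=B^{-2}\E\|Q\|_\F^2\le CB^{-2}\log^2n.
\]
We also have
\[
\E\|N_{IJ}\|_\F^2\le256\,\E\max_{i:d_i=0}\|z_{i,I}\|^2\|t_{i,J}\|^2\le256nm^2.
\]
The runs are independent given $Y$, and so
\[
\E\|\hat Q\|_\F^2\le CB^{-2}\log^2n+256m^2/p^2\le CB^{-2}\log^2n.
\]
As $Y'$ is standard Gaussian and independent of $\hat Q$, the same bound holds for $\E\langle\hat Q,Y'\rangle^2$. The probability of \eqref{reject} is therefore at most $C/\log^2n$.

\paragraph{The design under $H_1$.}
Condition on $(I,J)$, and put $\gamma=\lambda/(3\sqrt n)$. Let $\bar u$ and $\bar v$ be the vectors in $\mathbb{R}^p$ obtained by placing $u$ in block $I$ of $z$ and $v$ in block $J$ of $t$. From \eqref{range}, \eqref{lambda} and \eqref{good},
\begin{equation}\label{scales}
\gamma\le n^{-\eta/2},\qquad n^{-1/2}=o(\gamma),\qquad\mathcal I^{1/2}\log n=o(\gamma).
\end{equation}
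Apart from the replacement of $W$ by zero, the design of one run is an independent sample from the following distribution $P_0$:
\[
x=\xi+d\gamma(\bar u^\T\xi)\bar v,\qquad\xi\sim{\rm N}(0,{\rm Id}_p),\qquad d\sim{\rm Bernoulli}(1/2),
\]
with $\xi$ and $d$ independent. The marginal law of $x$ is an equal mixture of two centred Gaussian laws whose covariance matrices have eigenvalues $1+O(\gamma)$. It satisfies Assumption \ref{as3} for large $n$.

Since $\bar u$ and $\bar v$ are orthogonal, the log odds of treatment under $P_0$ are
\[
\gamma(\bar u^\T x)(\bar v^\T x)-\gamma^2(\bar u^\T x)^2/2.
\]
They lie in $[-\log3,\log3]$ unless $|\bar u^\T x|$ or $|\bar v^\T x|$ exceeds $\gamma^{-1/2}/2$. By \eqref{scales}, that event has negligible probability.

Define $P_1$ by keeping the marginal law of $x$ and truncating the propensity score to $[1/4,3/4]$. Then $P_1$ satisfies Assumptions \ref{as2} and \ref{as3}. The design of a run, a sample from $P_0$ and a sample from $P_1$ can be coupled so that they coincide with overwhelming probability. Thus the bounds in the definition of $\mathcal I$ apply to a run, up to negligible terms.

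\paragraph{The total weight under $H_1$.}
Call a coordinate $j$ balanced if $|M(w)_{jj}|\le1/4$. In the definition of $\mathcal I$, take the set $\{j\}$ and the $j$th unit vector. This shows that $j$ fails to be balanced with probability at most $16\mathcal I$, up to a negligible term. By Markov's inequality, at least $3p/4$ coordinates are balanced except with probability $64\mathcal I$, again up to a negligible term.

Two further events hold with overwhelming probability. First, $\Pn dx_j^2\le3/4$ for all $j$, by Bernstein's inequality, since the means under $P_0$ are $1/2+o(1)$. Second, every control has at least $p/2$ coordinates of absolute value at least $1/2$. This follows from Hoeffding's inequality, since $\pr\{|{\rm N}(0,1)|\ge1/2\}>0.6$.

On these events, every control has at least $p/4$ balanced coordinates with $x_{ij}^2\ge1/4$. Hence
\[
\frac p{16}\sum_i(1-d_i)w_i\le\sum_{j\text{ balanced}}\ \sum_i(1-d_i)w_ix_{ij}^2\le pn.
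\]
It follows that $\pr(\tilde w\ne w)\le64\mathcal I$, up to a negligible term.

\paragraph{Evaluation under $H_1$.}
Let $U$ be the support of $\bar u$. Let $\mathcal E$ be the event that the coupling succeeds, $\tilde w=w$ and $\|(M(w)\bar v)_U\|\le1$. Its complement has probability at most $65\mathcal I$, up to a negligible term. On $\mathcal E$,
\[
u^\T N_{IJ}v=\Pn d(\bar u^\T x)(\bar v^\T x)-\bar u^\T M(w)\bar v.
\]
Under $P_0$, the first term on the right has mean $\gamma/2$ and variance $O(1/n)$. On $\mathcal E$, the second is bounded in absolute value by $\min\{\|(M(w)\bar v)_U\|,1\}$. On the complement of $\mathcal E$ we use the Cauchy--Schwarz inequality, with $\E(u^\T N_{IJ}v)^2\le C\log^2n$ from \eqref{key}. Together with \eqref{scales}, these bounds give
\[
\E|u^\T N_{IJ}v-\gamma/2|\le Cn^{-1/2}+C\mathcal I^{1/2}\log n=o(\gamma).
\]
This holds uniformly in $(I,J)$ and for every run. By the triangle inequality it also holds for $\hat Q$. Therefore $u^\T\hat Qv\ge\gamma/4$ with probability tending to one.

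Given $\hat Q$, the statistic $\langle\hat Q,Y'\rangle$ is Gaussian with mean $\lambda u^\T\hat Qv$. A Gaussian variable with mean $\mu\ge2a>0$ lies in $[-a,a]$ with probability at most $a/\mu$, whatever its variance. Indeed, its density on that interval is at most
\[
\sup_{\varsigma>0}\varsigma^{-1}\varphi\{\mu/(2\varsigma)\}=2\varphi(1)/\mu<1/(2\mu),
\]
where $\varphi$ is the standard Gaussian density. By \eqref{range} and \eqref{lambda},
\begin{equation}\label{threshold}
\lambda\gamma B=\frac{\lambda^2B}{3\sqrt n}\ge\frac{n^{-5\eta}p}{12\sqrt n}\ge\frac{n^\eta}{12}.
\end{equation}
Taking $a=(\log n)^2/B$ shows that \eqref{reject} holds with probability tending to one. We have proved the following theorem, which needs no computational assumption.

\begin{theorem}\label{thm2}
Suppose that Assumption \ref{as4} holds, and that \eqref{range} and \eqref{good} hold for all large $n$. Then both error probabilities of the test \eqref{reject} for the problem \eqref{testing} tend to zero, uniformly over $s$-sparse unit vectors $u$ and $v$ and over $\lambda$ satisfying \eqref{lambda}. The test calls the weighting rule $np^2$ times and otherwise takes polynomial time.
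\end{theorem}

\begin{remark}
The block size $m$ cancels in \eqref{threshold}, which is why the threshold is $p=\sqrt n$ for every sparsity. The exponent $1/2$ in \eqref{range} cannot be lowered. Below it, Lemma \ref{lem2} gives a rule with negligible $\mathcal I$, whereas the proof of Theorem \ref{thm3} below shows that no test solves \eqref{testing} when $m\le s$.
\end{remark}

\begin{remark}
Several ingredients have precedents. Checking an estimate against an independent copy is the usual way to pass from recovery to detection \citep{GaoMZ17,BreBH18}. \cite{HirS23} embed an instance at random in a larger one to amplify hardness. \cite{HebKRR18} show that calibration against a class of functions yields a weak learner for that class. The bound \eqref{frob} is of the same type as the level-two inequality for bounded densities \citep{ODo14}. Here it is applied to weights that may depend on the entire sample, and the random choice of both blocks is what makes the threshold sharp.
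\end{remark}

\section{Lower bounds for covariate balancing difference-in-differences}\label{sec5}

\subsection{When computation is unrestricted}

\begin{theorem}\label{thm3}
Suppose that Assumptions \ref{as1}--\ref{as4} hold with $a_2>1/2$. For every $\delta>0$, no SDID estimator attains $n^{-\delta}s/n$.
\end{theorem}

\begin{proof}
Suppose that one does. Take $m=\lfloor s/2\rfloor$ and $0<7\eta<\min(\delta,a_1,a_2-1/2)$. For large $n$, \eqref{range} holds, and Lemma \ref{lem4} gives \eqref{good}. Theorem \ref{thm2} then provides a test whose errors tend to zero.

Let $\lambda^2=mn^{-\eta}$, and draw $u$ and $v$ independently and uniformly from $\{\pm m^{-1/2}\}^m$. Let $(u',v')$ be an independent copy. Under $H_0$, the likelihood ratio of the resulting mixture has second moment
\[
\E\exp\{2\lambda^2(u^\T u')(v^\T v')\}\le\E\exp\{2\lambda^4(v^\T v')^2/m\}\le(1-4\lambda^4/m^2)^{-1/2}\to1.
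\]
Both inequalities use the fact that an average of $m$ independent signs is sub-Gaussian with variance parameter $1/m$. The total variation distance between the mixture and $H_0$ thus tends to zero, which is a contradiction.
\end{proof}

\subsection{When the weights are computed in polynomial time}

We use the planted clique conjecture in the following form; see \cite{BerR13} and \cite{BreB20} for its background.

\begin{assumption}[Planted clique]\label{as5}
Fix $\eta>0$, and consider any sequence of pairs $(\nu,\kappa)$ with $\nu\to\infty$ and $\kappa\le\nu^{1/2-\eta}$. Under the null hypothesis, a graph on $\nu$ vertices has independent edges of probability $1/2$. Under the alternative, a uniformly chosen set of $\kappa$ vertices of such a graph is made into a clique. No randomized polynomial-time test has both error probabilities tending to zero.
\end{assumption}

\begin{theorem}\label{thm4}
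Suppose that Assumptions \ref{as1}--\ref{as5} hold with $a_2>1/2$. For every $\delta>0$, no SDID estimator whose weighting rule runs in polynomial time attains
\[
n^{-\delta}\min(s^2,p,n)/n.
\]
No restriction is placed on the time used for covariate selection.
\end{theorem}

\begin{proof}
Suppose that one does. Take $m=\lfloor\min(s^2,p,n)/2\rfloor$ and $0<7\eta<\min(\delta,a_1,a_2-1/2)$. As before, \eqref{range} and \eqref{good} hold for large $n$. The test of Theorem \ref{thm2} uses only the weighting rule, so it runs in time polynomial in $n$, and hence in $m$.

Consider the planted clique problem with $\nu=2m$ and $\kappa=\lfloor m^{1/2}n^{-\eta}\rfloor$. Then $\kappa\to\infty$, $\kappa\le s$ and $\kappa\le\nu^{1/2-\eta}$. Take the $m\times m$ adjacency matrix between the first and second halves of the vertices. Under the alternative, let $U$ and $V$ be the parts of the clique in the two halves. Both have size between $\kappa/3$ and $\kappa$ with probability tending to one.

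We convert the entries to Gaussian variables in the manner of \cite{MaW15} and \cite{BreBH18}. Let $\mu=n^{-\eta}$, and let $f_1$ be the density of ${\rm N}(\mu,1)$ conditioned on $[-1/(2\mu),1/(2\mu)]$. We have
\[
f_1/\varphi\le\{1+o(1)\}\exp(1/2)<2,
\]
so $f_0=2\varphi-f_1$ is also a density. Independently replace each one by a draw from $f_1$ and each zero by a draw from $f_0$. A fair entry becomes exactly standard Gaussian. A planted entry becomes ${\rm N}(\mu,1)$ up to a negligible error in total variation.

Call the resulting matrix $Y_0$. With a fresh standard Gaussian matrix $G_0$, put
\[
Y=(Y_0+G_0)/\sqrt2,\qquad Y'=(Y_0-G_0)/\sqrt2.
\]
For a graph without a planted clique, this pair follows $H_0$. For a graph with one, conditionally on $(U,V)$, it is within negligible total variation distance of $H_1$. In that case $u$ and $v$ are the normalized indicator vectors of $U$ and $V$, and
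\[
\lambda^2=\mu^2|U||V|/2\asymp mn^{-4\eta}.
\]
The vectors are $s$-sparse, and \eqref{lambda} holds for large $n$. Theorem \ref{thm2} therefore gives a polynomial-time test for the clique whose errors tend to zero. This contradicts Assumption \ref{as5}.
\end{proof}

Theorems \ref{thm1}, \ref{thm3} and \ref{thm4} together prove Table \ref{tab1}.

\begin{remark}
The lower bounds apply to the procedure of \cite{BabN25} with any propensity score model, any outcome-free moment conditions, penalty and weighting matrix, and any information criterion. Theorem \ref{thm4} applies whenever the scores are computed in polynomial time. The unfavourable designs are mild. Up to a negligible error the covariates are Gaussian in each group, the group means agree, and the propensity score tends to $1/2$ in probability.
\end{remark}

\section{Discussion}\label{sec6}

Second-order balancing removes a linear trend from the conditional ATT without fitting it. In the model studied here, this comes at no cost in the exponent of the rate while $p$ is polynomially smaller than $\sqrt n$. Beyond that point, every outcome-free weighting rule leaves a mean squared error of order $s/n$, even if the outcomes are nearly noiseless. Under the planted clique conjecture, rules that run in polynomial time leave $\min(s^2,p,n)/n$. The better of two simple rules, which minimize the largest entry or the operator norm of the imbalance, is then optimal up to $n^{o(1)}$.

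The lower bounds use the form \eqref{sdid}. The control weights are non-negative, the treated units enter $b$ with unit weight, and one set of outcome-free weights serves all candidate models. A procedure that does better must give up one of these features, as outcome regression does. We have not determined the optimal rates for signed weights or for weights that are recomputed for each candidate model. The bounds also concern the mean squared error, and they leave open the factors $n^{o(1)}$ and the boundary case $p\asymp\sqrt n$.

The inequality \eqref{key} uses little about quadratic forms beyond their moment bounds. It may therefore be useful for balancing higher-order moments, and for the kernel extension outlined by \cite{BabN25}, where products of features take the place of $xx^\T$.

\end{document}
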